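# How Many Dimensions Do Local Anomalies Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random projection to $O(\log n)$ dimensions preserves the $k$-nearest-neighbour density of every point in a set of $n$ points. It need not preserve the Local Outlier Factor (LOF) computed from these densities, because neighbours can be replaced. We ask how many dimensions the best possible embedding needs. We consider *faithful* embeddings, which change each distance by at most $\epsilon$ times the largest of that distance and the $k$-nearest-neighbour distances of its endpoints. Every data set without distance ties has a faithful embedding that preserves all scores, capped at $\Lambda$, to within a factor $1\pm\epsilon$. Its dimension is $\min\{k,(k\Lambda)^{2/3}\}$ times a polynomial in $1/\epsilon$, $\log n$ and the logarithm of the ratio of the largest to the smallest density. For $\epsilon\le 1/100$ and $\Lambda\ge2$, the factor $\min\{k,(k\Lambda)^{2/3}\}$ is necessary in the worst case. Faithful linear projections can need $\Omega(n/k)$ dimensions, even when chosen with full knowledge of the data. The upper bound is an existence result and does not give a faster detection method.

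**Keywords**—Anomaly detection; Dimensionality reduction; Local Outlier Factor

## I. INTRODUCTION

High-dimensional data is often reduced before it is analysed, in the hope that the reduced data has the same anomalies as the original. A standard measure of anomaly is the Local Outlier Factor (LOF) [1], which compares the density at a point with the densities at its $k$ nearest neighbours. Our goal is to determine the smallest dimension in which a data set can retain both its geometry and its LOF scores.

### A. Densities vs. Scores

De Vries, Chawla and Houle [2] proved that a Johnson–Lindenstrauss projection [3] approximately preserves the distance from each point to its $k$-th nearest neighbour, and hence its density. They also observed that the guarantee does not extend to LOF. A slight change in distances can exchange one neighbour for another whose density is arbitrarily different. Their method, PINN, therefore uses the projection only to propose candidate neighbours, and computes scores in the original space.

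This leaves open whether the return to the original space is necessary. The failure might be due to randomness, to linearity, or to low dimension itself.

### B. Example

Suppose that a point $p$ has $j$ *satellites* among its $k$ neighbours, at distance about 1. Each satellite lies about $1/\sqrt j$ in front of its own extremely tight cluster. The satellites contribute about $j^{3/2}/k$ to the score of $p$, so $p$ is not an outlier as long as $j$ is a small multiple of $k^{2/3}$.

If an embedding lets a single cluster point into the neighbourhood of $p$, then $p$ becomes an extreme outlier. To prevent this, the embedding must keep $j$ clusters equidistant from $p$ to within about $1/\sqrt j$. We will see that doing so for many points at once requires $\Omega(j)$ dimensions. Our main result is that this is essentially the worst that can happen.

### C. Dimension Reduction and Nearest Neighbours

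The effect of approximate neighbourhoods on outlier scores has been studied empirically [2], [4]. Work on embeddings has considered approximate nearest neighbours [5] and the distances between nearby or prescribed pairs [6], [7]. These guarantees allow neighbours to be replaced, and so do not control LOF.

Another approach is to preserve the neighbours themselves. Chatziafratis and Indyk [8] showed that keeping the order of each point's $k$ neighbours can require $\Omega(k)$ dimensions. Avdiukhin et al. [9] showed that $\mathrm{poly}(k,\log n)$ dimensions suffice to keep them as the nearest neighbours. That guarantee is ordinal and does not cover densities. We know of no earlier bounds on the dimension needed to preserve LOF together with distances.

### D. Contributions

We use the form of LOF studied in [2] and the faithful embeddings of Definition 2. Scores are capped at a level $\Lambda$: those below $\Lambda$ must be approximated, and those above it must not fall appreciably below it. Taking $\Lambda=\infty$ removes the cap.

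- *Lower bound.* There are data sets on which every $\frac1{100}$-faithful embedding of dimension below a constant times $\min\{k,(k\Lambda)^{2/3}\}$ raises some score from at most $1+\Lambda/20$ to above any prescribed value (Theorem 1).
- *Linear maps.* For $\frac1{100}$-faithful linear maps, the same failure can occur in every dimension below about $n/(3k+3)$ (Theorem 2).
- *Upper bound.* For every data set without distance ties, $\min\{k,(k\Lambda)^{2/3}\}$ dimensions suffice, up to a factor polynomial in $1/\epsilon$, $\log n$ and the logarithm of the density range (Theorem 3). No assumption on intrinsic dimension is needed.

For a fixed cap, the dependence on $k$ is thus $k^{2/3}$, below the linear barrier for preserving neighbour lists. The embedding allows neighbours to be replaced, but steers the replacements so that their effects cancel.

## II. BACKGROUND

### A. Local Outlier Factor

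Let $D\subset\mathbb R^m$ have $n\ge k+2$ points, and let $d$ be the Euclidean distance. As in [2], we assume that $D$ is *tie-free*: the distances from any one point to the others are distinct.

*Definition 1:* Let $r(p)$ be the distance from $p$ to its $k$-th nearest neighbour, and let $N(p)=\{q\ne p: d(p,q)\le r(p)\}$. Then
$$LOF(p)=\frac1{|N(p)|}\sum_{q\in N(p)}\frac{r(p)}{r(q)}.$$
The *density range* of $D$ is $\Phi=\max r/\min r$.

The triangle inequality gives $|r(p)-r(q)|\le d(p,q)$, and so $LOF(p)\ge1/2$.

The original score of [1] replaces $r(p)$ by the mean of $\max\{r(q),d(p,q)\}$ over $q\in N(p)$. This mean lies in $[r(p)/2,2r(p)]$, so the two scores agree to within a factor of 4. Our results therefore transfer to that score with a constant-factor loss in accuracy.

### B. Faithful Embeddings

*Definition 2:* A map $f:D\to\mathbb R^t$ is *$\epsilon$-faithful* if, for all $x,y\in D$,
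$$\big|\,\|f(x)-f(y)\|-d(x,y)\big|\le\epsilon\max\{d(x,y),r(x),r(y)\}.$$

The maximum is the mutual reachability distance of density-based clustering [10]. Every map that preserves distances to within a factor $1\pm\epsilon$ is $\epsilon$-faithful. We write $r'$, $N'$ and $LOF'$ for the quantities computed in the image, counting points with multiplicity.

*Lemma 1:* If $f$ is $\epsilon$-faithful and $\epsilon\le1/2$, then $|r'(p)-r(p)|\le2\epsilon\,r(p)$ for all $p$.

*Proof:* For the $k$ points $q\in N(p)$, the maximum in Definition 2 is at most $2r(p)$. All but $k-1$ of the points $q\ne p$ have $d(p,q)\ge r(p)$, and for these the maximum is at most $2d(p,q)$. ∎

### C. Standard Tools

*Lemma 2 (Johnson–Lindenstrauss [3]):* For any $s\ge2$ vectors in a Hilbert space and $0<\delta<1$, there is a linear map $\Pi$ into dimension $O(\delta^{-2}\log s)$ such that $|\langle\Pi u,\Pi u'\rangle-\langle u,u'\rangle|\le\delta\|u\|\|u'\|$ for all $u,u'$ among them.

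*Lemma 3 (Poincaré–Miranda [11]):* Let $h_1,\dots,h_s$ be continuous real functions on $[a,b]^s$. Suppose that $h_i\le0$ whenever the $i$-th coordinate is $a$, and $h_i\ge0$ whenever it is $b$. Then the functions have a common zero.

## III. OUTLIERS CREATED BY DIMENSION REDUCTION

In both constructions below, $\zeta$ is a small parameter. Points placed *near* a location are within $\zeta$ of it, at least $\zeta/n$ apart, and chosen so that $D$ is tie-free. A *cluster* consists of $k+1$ points near one location, so its points have $r\le2\zeta$. Certain other points are called *probes*.

### A. Arbitrary embeddings

*Theorem 1:* There is a constant $c>0$ with the following property. For all $k\ge1$ and finite $\Lambda,M\ge2$, there is a data set with $n=O(k^2)$ and $\Phi\le(nM)^{O(1)}$ whose probes have $LOF\le1+\Lambda/20$, and on which every $\frac1{100}$-faithful map into dimension $t<c\min\{k,(k\Lambda)^{2/3}\}$ gives some probe $LOF'>M$.

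*Proof:* Let $j=\lfloor c'\min\{k,(k\Lambda)^{2/3}\}\rfloor$ for a small constant $c'$. Taking $c$ small enough, we may assume that $j\ge10$. Put $\gamma=1/(100\sqrt j)$ and $\zeta=1/(10^4n^2M)$. Take orthonormal vectors $e_i,e_i'$ for $0\le i\le j$. For each $i$, place

- a cluster near $e_i$;
- one satellite near $(1-\gamma)e_i$;
- a group of $k-j+1$ probes near $-e_i+\sqrt2e_i'$.

Consider a probe of group $a$. Up to an error of $2\zeta$, the clusters $i\ne a$ are at distance 2 from it, and their satellites are at distance $\sqrt{3+(1-\gamma)^2}\le2-\gamma/4$. All remaining points outside its group are at distance at least $2.44$. Its neighbours are therefore the $k-j$ other members of its group and $j$ satellites. Satellites have $r=\gamma\pm2\zeta$, so its score is at most $1+O(\zeta+j^{3/2}/k)\le1+\Lambda/20$.

Let $f$ be $\frac1{100}$-faithful, with $LOF'\le M$ at every probe. A probe has $r'\le2.06$, while distances of at least $2.44$ remain at least $2.41$. A cluster point in $N'$ would give $LOF'\ge1/(2n\zeta)>M$. Only $k$ candidates are left, so $N'=N$ for every probe.

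Choose a probe $p_a$ from each group and a point $x_i$ from each cluster, and put
$$A_{ai}=\|f(p_a)-f(x_i)\|^2-r'(p_a)^2 .$$
Expanding the square shows that $\operatorname{rank}A\le t+2$. The diagonal entries are at least $2.41^2-2.06^2>1$. For $i\ne a$, satellite $i$ belongs to $N'(p_a)$, the point $x_i$ does not, and their images are within $2\gamma$ of each other. Hence $0\le A_{ai}\le9\gamma$.

We finish with the trace argument of Alon [12]. Divide each row by its diagonal entry. The trace is then $j+1$, and the squared Frobenius norm is at most $(j+1)(1+81\gamma^2j)\le2(j+1)$. Every square matrix satisfies $(\operatorname{tr}A)^2\le\operatorname{rank}A\cdot\|A\|_F^2$, so $t+2\ge(j+1)/2$. ∎

By Lemma 1, a faithful map that preserves all neighbour sets approximately preserves all scores. Theorem 1 with $\Lambda\ge\sqrt k$ shows that such maps can need $\Omega(k)$ dimensions.

### B. Linear projections

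*Theorem 2:* For all $k\ge1$ and $m,M\ge2$, there is a set of $n=(3m+1)(k+1)$ points in $\mathbb R^m$ with $\Phi\le(nM)^{O(1)}$ whose probes have $LOF\le1.1$, and on which every $\frac1{100}$-faithful linear map of rank less than $m$ gives some probe $LOF'>M$.

*Proof:* Let $\zeta$ be a small constant multiple of $1/(n^4M)$. For each $i\le m$, place $k$ probes near $2e_i$, one *guard* near $(2+\sqrt5-10\zeta)e_i$, and a cluster near $-e_i$. With $o=100e_1$, also place $k$ probes near $o$, a guard near $o+(1-10\zeta)m^{-1/2}\sum_ie_i$, and a cluster near each $o-e_i$.

The neighbours of a probe are the rest of its group and its guard, and the neighbours of that guard are the group. So probes have score $1+O(\zeta)$.

Let $A$ be a $\frac1{100}$-faithful linear map that keeps all probe scores at most $M$. As before, no cluster point can enter the neighbourhood of a probe. The other points outside its original neighbourhood are at distance at least $2.8$, while $r'\le2.3$. Each guard therefore remains closer to its probes than every cluster point.

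Put $a_i=Ae_i$. Faithfulness on the pairs formed by a probe and its guard gives $\big|\|a_i\|-1\big|\le0.02+O(\zeta\|A\|)$. Since $\|A\|\le\sqrt m\max_i\|a_i\|$, we get $0.9\le\|a_i\|\le1.1$ and $\|A\|=O(\sqrt m)$. Comparing guards with clusters now gives, for all $l$ and all $i\ne l$,
$$\|2a_i+a_l\|^2\ge5\|a_i\|^2-O(m\zeta),\qquad \tfrac1m\Big\|\sum_{h}a_h\Big\|^2\le\|a_l\|^2+O(m\zeta).$$
Adding the first inequality to its counterpart with $i$ and $l$ exchanged gives $\langle a_i,a_l\rangle\ge-O(m\zeta)$. Summing the second over $l$ gives $\sum_{i\ne l}\langle a_i,a_l\rangle\le O(m^2\zeta)$. Thus $|\langle a_i,a_l\rangle|=O(m^3\zeta)$ for $i\ne l$. The Gram matrix of the $a_i$ is strictly diagonally dominant, so $A$ has rank $m$. ∎

## IV. STEERABLE EMBEDDINGS

We now construct a family of low-dimensional embeddings in which each point can favour denser or sparser neighbours. The main difficulty is precision. When $q$ is much denser than $p$, their squared distance must be controlled to within a small multiple of $r(p)r(q)$. Random projection only controls it to within a multiple of $r(p)^2$.

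Scale $D$ so that $1\le r\le\Phi$. Fix $\epsilon\le1/100$ and an integer $1\le j\le k$, and put
$$W=C_0\,\epsilon^{-1}\ln(n\Phi),\qquad\omega=W^{-c_0}.$$
We write $\tilde O(x)$ for a quantity of absolute value at most $W^Cx$, where $C$ is an absolute constant independent of $c_0$ and $C_0$. The constant $c_0$ is chosen so large that each of the finitely many $\tilde O(\omega)$ bounds below is at most $W^{-2}$. Then $C_0$ is chosen large enough, in particular so that $e^{-W}\le\omega^2$.

A neighbour $q\in N(p)$ is *dense* if $r(q)\le r(p)/\sqrt j$.

- If $p$ has at most $j$ dense neighbours, it is *regular*, and $T(p)$ consists of $p$ and all of them.
- Otherwise $p$ is *saturated*, and $T(p)$ consists of $p$ and any $j$ of them.

A point $q\ne p$ is *tracked* by $p$ unless it is a dense neighbour outside $T(p)$. Thus a regular point tracks all other points. Finally, let $D_p=\{q\in D:d(p,q)\le2r(p)\}$, and note that $r\le3r(p)$ on $D_p$.

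### A. Interpolation on the dense neighbours

Call a map on $\mathbb R^m$ *isotropic* if the distance between two images depends only on the distance between the points. The next lemma provides isotropic features that can cancel any Lipschitz error on $T(p)$. Its multiscale construction is related to the sketches used for sparse recovery under the earth mover distance [13].

*Lemma 4:* There is an isotropic $\tilde O(1)$-Lipschitz map $\Gamma$ from $\mathbb R^m$ to a Hilbert space with the following properties for each $p\in D$.

1. There is a vector $z_p$ of norm $\tilde O(\sqrt j)$ such that $Z_p(q)=\langle z_p,\Gamma(p)-\Gamma(q)\rangle$ vanishes on $T(p)$ and satisfies $0\le Z_p\le8r(p)$.
2. For every $L$-Lipschitz function $E$ on $D_p$ with $E(p)=0$, there is a vector $z$ of norm $\tilde O(L\sqrt j)$ such that, on $D_p$,
$$|E(q)+\langle z,\Gamma(p)-\Gamma(q)\rangle|\le5L\,(Z_p(q)+1).$$

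*Proof:* Let $G$ be a $\nu\times m$ Gaussian matrix with $\mathbb E\|Gx\|^2=\|x\|^2$. Let $\mathcal G$ be the event that $G$ shrinks no distance in $D$ by more than a factor of 2. By the standard Gaussian tail bound, we can take $2\le\nu=O(\log n)$ with $\Pr(\mathcal G)\ge1/2$.

Let $\varphi$ be the probability density on $\mathbb R^\nu$ proportional to $\min\{1,\nu(1-\|y\|)_+\}$. It attains its maximum on a fraction $(1-1/\nu)^\nu\ge1/4$ of the unit ball. Its dilation $\varphi_i$ to a probability density on the ball of radius $2^i$ therefore satisfies
$$\operatorname{vol}(\operatorname{supp}\varphi_i)\,\|\varphi_i\|_2^2\le4,\qquad\|\nabla\varphi_i\|_2\le2\nu2^{-i}\|\varphi_i\|_2. \tag{1}$$
Put $I=\lceil\log_2(2\Phi)\rceil$ and define
$$\Gamma(x)(i,G,y)=2^i\varphi_i(Gx-y)/\|\varphi_i\|_2 .$$
We regard this as an element of $L^2$ for counting measure on $0\le i\le I$, the law of $G$, and Lebesgue measure on $y$. The law of $G(x-x')$ depends only on $d(x,x')$, so $\Gamma$ is isotropic. By (1), its Lipschitz constant is at most $2\nu\sqrt{I+1}$.

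Fix $p$, and let $b\ge1$ be the least integer with $2^b\ge2r(p)$. Let $A_i$ be the union of the balls of radius $2^i$ about the points of $G\,T(p)$. Suppose that $u_0,\dots,u_b$ are functions, depending on $G$, with $u_i$ supported on $A_i$ and $|u_i|\le K2^i$. Then
$$\mathbb E\Big[\sum_{i\le b}(\varphi_i*u_i)(Gq)\,\Big|\,\mathcal G\Big]=\langle z,\Gamma(q)\rangle, \tag{2}$$
where $z(i,G,y)=1_{\mathcal G}\,u_i(y)\|\varphi_i\|_2/(2^i\Pr(\mathcal G))$ for $i\le b$, and $z=0$ for $i>b$. By (1), $\|z\|^2\le8K^2(I+1)(j+1)$.

For part 1, take $u_i=2^i1_{A_i}$. This gives
$$Z_p(q)=\mathbb E\Big[\sum_{i\le b}2^i(\varphi_i*1_{A_i^c})(Gq)\,\Big|\,\mathcal G\Big],$$
which has the stated properties.

For part 2, given $G\in\mathcal G$, extend $Gq\mapsto E(q)$ to a $2L$-Lipschitz function $\bar E$ on $\mathbb R^\nu$ bounded by $2Lr(p)$. For example, truncate $\min_q(E(q)+2L\|y-Gq\|)$. Put
$$\bar u_0=\bar E-\varphi_1*\bar E,\qquad \bar u_i=(\varphi_{i-1}-\varphi_{i+1})*\bar E\quad(0<i<b),\qquad \bar u_b=\varphi_{b-1}*\bar E.$$
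Then $|\bar u_i|\le5L2^i$. The sum $\sum_i\varphi_i*\bar u_i$ telescopes to $\varphi_0*\bar E$, which is within $2L$ of $\bar E$. Applying (2) to $u_i=\bar u_i1_{A_i}$ gives
$$|E(q)-\langle z,\Gamma(q)\rangle|\le5LZ_p(q)+2L .$$
At $q=p$ this says that $|\langle z,\Gamma(p)\rangle|\le2L$, and the claim follows. ∎

### B. Reduction of the dimension

We next project, cancel the resulting error using $\Gamma$, project the correction, and repeat. The iteration is modelled on the golfing scheme of Gross [14]. Correcting a projection separately for each point is also the idea behind terminal embeddings [15].

*Lemma 5:* Let $F_\theta(x)=X(x)+B_x(\theta_x)$ map $D$ to a Hilbert space, for $\theta\in[-W^{20},W^{20}]^D$. Suppose that $X$ is $\tilde O(1)$-Lipschitz, and that $B_x$ is affine with $\|B_x\|=\tilde O(r(x))$. Then there are maps $f_\theta$ into dimension $\tilde O(j\omega^{-14})$, continuous in $\theta$, such that:

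1. For all $x,y$, we have $\|f_\theta(x)-f_\theta(y)\|=\|F_\theta(x)-F_\theta(y)\|+\tilde O\big(\omega(d(x,y)+r(x)+r(y))\big)$.
2. For all $p$ and $q\in D_p$, with $R=r(p)$,
$$\|f_\theta(p)-f_\theta(q)\|^2=\|F_\theta(p)-F_\theta(q)\|^2+\lambda\|\Gamma(p)-\Gamma(q)\|^2+a_p(\theta)+\tilde O\Big(\omega^7R\Big(\frac{Z_p(q)}{\sqrt j}+r(q)\Big)\Big).$$

Here $\lambda\in[0,\omega^2]$ is a constant, and $a_p=\tilde O(\omega R^2)$ is continuous.

*Proof:* Let $\delta=\omega^7/\sqrt j$ and $\eta_i=\omega2^{-i}$. Put $X_0=X$, $B_{x,0}=B_x$, and $X_i=\eta_i\Gamma$ for $1\le i\le I$. The map $f_\theta(x)$ will be the concatenation of the blocks $\Pi_i(X_i(x)+B_{x,i}(\theta_x))$ for $0\le i\le I$, where each $B_{x,i}$ is affine. We write $\|B_{x,i}\|$ for the maximum norm over $\theta_x$.

Suppose that the $B_{x,i}$ have been defined. Obtain $\Pi_i$ from Lemma 2, applied to all differences $X_i(x)-X_i(y)$ and both endpoint values of each $B_{x,i}$. Write $\Delta_i(u,u')=\langle\Pi_iu,\Pi_iu'\rangle-\langle u,u'\rangle$. For fixed $p$, put $u_q=X_i(p)-X_i(q)$ and
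$$E_{p,i}(q)=\Delta_i(u_q,\,u_q+2B_{p,i}).$$
This function vanishes at $p$ and is affine in $\theta_p$. Moreover,
$$E_{p,i}(q)-E_{p,i}(q')=\Delta_i(u_q-u_{q'},\,u_q+u_{q'}+2B_{p,i}).$$
Its Lipschitz constant $L_i$ on $D_p$, maximised over $\theta_p$, therefore satisfies
$$L_0=\tilde O(\delta R),\qquad L_i=\tilde O\big(\delta\eta_i(\eta_iR+\|B_{p,i}\|)\big)\quad(i\ge1).$$
If $i<I$, apply Lemma 4(2) to $E_{p,i}$ at both endpoints of $\theta_p$, and interpolate the two vectors $z$ linearly. Set $B_{p,i+1}=z/(2\eta_{i+1})$.

This choice gives $L_i=\tilde O(\delta4^{-i}R)+\tilde O(\omega^7)L_{i-1}$, and the last coefficient is at most $1/8$. By induction,
$$L_i=\tilde O(\delta4^{-i}R),\qquad\|B_{p,i}\|=\tilde O(\omega^62^{-i}R)\quad(i\ge1),$$
uniformly in $i$. Part 1 follows from these bounds and the choice of the $\Pi_i$.

For $q\in D_p$, block 0 contributes
$$\|F_\theta(p)-F_\theta(q)\|^2+E_{p,0}(q)+\Delta_0(B_p,B_p)+\tilde O(\delta Rr(q))$$
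to the squared distance. Block $i\ge1$ contributes
$$\eta_i^2\|\Gamma(p)-\Gamma(q)\|^2+2\eta_i\langle B_{p,i},\Gamma(p)-\Gamma(q)\rangle+E_{p,i}(q)+\|\Pi_iB_{p,i}\|^2+\tilde O(\omega^74^{-i}Rr(q)).$$
In both cases the error collects the remaining terms that contain $B_{q,i}$. The second term for block $i$ cancels $E_{p,i-1}(q)$ to within $5L_{i-1}(Z_p(q)+1)$. The only uncancelled function satisfies $|E_{p,I}|\le2RL_I=\tilde O(\delta R)$, since $4^I\ge R$. Summing over the blocks and using $r(q)\ge1$ proves part 2. The dimension is $(I+1)\cdot O(\delta^{-2}\log n)$. ∎

### C. Steering the neighbour sets

Define $\chi(x)=\int_0^{1/x}(1-e^{-1/u^2})\,du$. Then $0\le\chi(x)\le\min\{2,1/x\}$, and $\chi(x)\ge1/2$ for $x\le1$.

The *controls* of a point $p$ are real numbers $\theta_p,\sigma_p,\kappa_p,\xi_p$ of absolute value at most $W^{20}$, a scale $h_p>0$, and numbers $\mu_{pq}\ge0$ with $\sum_{q\ne p}\mu_{pq}\le W^{20}$. They define a profile and a priority,
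$$P_p(\rho)=\theta_p+\sigma_p\ln\frac{\rho}{r(p)}+\kappa_p\,\chi(\rho/h_p),$$
$$V_p(q)=g_p(q)+P_p(r(q))+\xi_q-\mu_{pq}-\mu_{qp}.$$

The term $g_p(q)$ does not depend on the controls. Write $d=d(p,q)$ and $R=r(p)$. We set $g_p(q)=-\infty$ if $d<e^{-\epsilon}R$, and $g_p(q)=+\infty$ if $d>e^{\epsilon}R$. Otherwise we call $q$ *borderline* for $p$ and set
$$g_p(q)=\frac{d^2-R^2}{\omega^5R\,r(q)}+\frac{\omega Z_p(q)}{\sqrt j\,r(q)}. \tag{3}$$
For a tracked neighbour, the second term lies in $[0,1]$ by Lemma 4(1). Hence
$$g_p(q)\le1\ \text{ for tracked }q\in N(p),\qquad g_p(q)\ge0\ \text{ for }q\notin N(p). \tag{4}$$

*Lemma 6:* Fix all controls except $\theta$. There are $\epsilon$-faithful maps $f_\theta$ into dimension $jW^{O(1)}$ and thresholds $\tau_p(\theta)$, all continuous in $\theta$, such that for every $q$ tracked by $p$,
$$|V_p(q)|>1/W\ \Longrightarrow\ \operatorname{sign}\big(\|f_\theta(p)-f_\theta(q)\|^2-\tau_p(\theta)\big)=\operatorname{sign}V_p(q).$$

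Although distances are symmetric, the profile of $q$ does not appear in $V_p(q)$. We cancel its effect by perturbing the amplitudes of Gaussian features at all scales. Such features have been used for nonlinear dimension reduction in [16].

*Proof:* **Auxiliary functions.** Let $\mathcal L=L^2([e^{-2W},e^{2W}],ds/s)$, and define $v(\rho)\in\mathcal L$ by $v(\rho)(s)=s(1-e^{-\rho^2/s^2})$. The curve $v$ is $\tilde O(1)$-Lipschitz, and $v(0)=0$. The substitution $s=\rho u$ gives, for an absolute constant $c_1$,
$$\int_0^\infty(1-e^{-\rho^2/s^2})\,ds=\sqrt\pi\rho,\qquad\int_0^\infty(\ln s-c_1)(1-e^{-\rho^2/s^2})\,ds=\sqrt\pi\rho\ln\rho .$$
In $\mathcal L$, let $\iota$ be the constant $\pi^{-1/2}$, and put
$$\beta_x(s)=\frac{\theta_x+\sigma_x(\ln(s/r(x))-c_1)}{\sqrt\pi}+\kappa_x1[s\le h_x],\qquad \alpha_x(s)=\frac{2W}{r(x)}\,1\Big[\frac{r(x)}{2W}\le s\le\frac{r(x)}W\Big].$$
Then $\|\iota\|$, $\|\beta_x\|$ and $r(x)\|\alpha_x\|$ are $\tilde O(1)$. For $1\le\rho\le\Phi$, truncating the integrals to $[e^{-2W},e^{2W}]$ costs $\tilde O(\rho^2e^{-2W})=\tilde O(\omega^2\rho)$. Thus
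$$\langle\beta_x,v(\rho)\rangle=\rho P_x(\rho)+\tilde O(\omega^2\rho),\qquad\langle\iota,v(\rho)\rangle=\rho+\tilde O(\omega^2\rho). \tag{5}$$
For $\rho\ge r(x)/3$ we also have
$$|\langle\alpha_x,v(\rho)\rangle-1|\le e^{-W^2/9}\le\omega^2. \tag{6}$$

**The map into Hilbert space.** Let $(e_x)$ be the standard basis of $\mathbb R^D$. Define
$$y_x=\omega^2v(r(x))-\tfrac12\omega^3r(x)\beta_x,\qquad y_x'=\omega^2r(x)e_x+\tfrac12\omega^3r(x)\sum_{q\ne x}\mu_{xq}e_q,$$
$$\ell_x=\|y_x\|^2+\|y_x'\|^2-\tfrac14\omega^6r(x)^2\|\beta_x\|^2,\qquad b_x=\frac{2\omega^2y_x-\ell_x\alpha_x+\omega^5\xi_xr(x)\iota}{2\omega}.$$
All four are affine in $\theta_x$. We have $\ell_x=\tilde O(\omega^4r(x)^2)$ and $\|b_x\|=\tilde O(\omega^3r(x))$.

Let $\psi$ be the Gaussian feature map, for which $\langle\psi(x),\psi(x')\rangle=e^{-d(x,x')^2}$. Put
$$F_\theta(x)=\Big(x,\quad\omega\Gamma(x)+\frac{\omega^5r(x)}{2\sqrt j}z_x,\quad(y_x,y_x'),\quad s\mapsto(\omega s+b_x(s))\,\psi(x/s)\Big),$$
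where the last block uses the same measure as $\mathcal L$. This has the form required by Lemma 5, with
$$X(x)=\big(x,\ \omega\Gamma(x),\ 0,\ s\mapsto\omega s\,\psi(x/s)\big),\qquad\|B_x\|=\tilde O(\omega^2r(x)).$$
Let $f_\theta$ be the resulting maps. The blocks of $X$ after the first are isotropic and $\tilde O(\omega)$-Lipschitz. By Lemma 5(1), $f_\theta$ is $\tilde O(\omega)$-faithful, and hence $\epsilon$-faithful.

**Borderline pairs.** Let $q$ be borderline for $p$, and write $\rho=r(q)\le3R$. We use $\approx$ for equality up to two kinds of terms:

- a term of size $\tilde O(\omega R^2)$ that is independent of $q$ and continuous in $\theta$;
- an error $\tilde O(\omega|d^2-R^2|+\omega^6R\rho)$.

The squared distance between the images of $p$ and $q$ under an isotropic $\tilde O(\omega)$-Lipschitz map is $\approx0$. Indeed, moving $q$ along the ray from $p$ to distance $R$ changes it by $\tilde O(\omega^2R|d-R|)$, and the result is independent of $q$.

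We now expand $\|F_\theta(p)-F_\theta(q)\|^2$. The first block contributes $d^2$. The second contributes $\approx\omega^6RZ_p(q)/\sqrt j$, since the terms containing $z_q$ are $\tilde O(\omega^6R\rho)$. By (5), the third contributes
$$\approx\ \ell_q-2\omega^2\langle y_q,v(R)\rangle+\omega^5R\rho\,\big(P_p(\rho)-\mu_{pq}-\mu_{qp}\big). \tag{7}$$
The fourth contributes exactly
$$\|b_p-b_q\|^2+2\omega\langle b_p+b_q,v(d)\rangle+2\int(\omega^2s^2+b_pb_q)(1-e^{-d^2/s^2})\,\frac{ds}s .$$
Here the term with $\omega^2s^2$ is isotropic, and the products of $b_q$ with $b_p$ or $b_q$ are $\tilde O(\omega^6R\rho)$. Replacing $v(d)$ by $v(R)$ costs $\tilde O(\omega^4R|d-R|)$. By (5) and (6), this contribution is therefore
$$\approx\ 2\omega\langle b_q,v(R)\rangle\ \approx\ 2\omega^2\langle y_q,v(R)\rangle-\ell_q+\omega^5R\rho\,\xi_q. \tag{8}$$

The first two terms of (7) cancel those of (8). Add the four contributions, apply Lemma 5(2), and collect $R^2$ and the terms independent of $q$ into $\tau_p=R^2+\tilde O(\omega R^2)$. If $g'$ and $g''$ denote the two terms of (3), we obtain
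$$\frac{\|f_\theta(p)-f_\theta(q)\|^2-\tau_p}{\omega^5R\rho}=V_p(q)+\tilde O\big(\omega(1+|g'|+g'')\big).$$
For tracked $q$, either $g'\ge0$ or $g''\le1$, so $|g'|+g''\le|g_p(q)|+2$. Also $V_p(q)-g_p(q)=\tilde O(1)$. The error is thus at most $W^{-2}(1+|V_p(q)|)$, which is less than $|V_p(q)|$ when $|V_p(q)|>1/W$.

**Other pairs.** If $q$ is not borderline, the claim follows from $\tilde O(\omega)$-faithfulness and the estimate for $\tau_p$, since $r(q)\le R+d$ and $\epsilon\ge C_0/W$. ∎

It remains to place each threshold at the $k$-th neighbour, for all regular points simultaneously.

*Lemma 7:* Fix all controls except the $\theta_p$ of the regular points. Let $[\theta^-,\theta^+]\subseteq[-W^{20},W^{20}]$, and suppose that for each regular $p$,

- when $\theta_p=\theta^-$, every neighbour $q$ has $V_p(q)<-1/W$;
- when $\theta_p=\theta^+$, every non-neighbour $q$ has $V_p(q)>1/W$.

Then there are values $\theta_p\in[\theta^-,\theta^+]$ and a $2\epsilon$-faithful map into dimension $jW^{O(1)}$, with tie-free image, such that for every regular $p$,
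$$\{q:V_p(q)<-1/W\}\subseteq N'(p)\subseteq\{q:V_p(q)\le1/W\}. \tag{9}$$
Moreover, for every $p$, tracked points with $V_p<-1/W$ are closer to $p$ in the image than tracked points with $V_p>1/W$.

*Proof:* Let $s_k\le s_{k+1}$ be the $k$-th and $(k+1)$-th smallest squared distances from $f_\theta(p)$ to the other images. The function $(s_k-\tau_p)_+-(\tau_p-s_{k+1})_+$ is continuous in $\theta$. By Lemma 6, it is at most 0 when $\theta_p=\theta^-$ and at least 0 when $\theta_p=\theta^+$. Lemma 3 gives a $\theta$ for which $s_k\le\tau_p\le s_{k+1}$ at every regular $p$. Then (9) holds however ties are broken. A sufficiently small generic perturbation removes the ties and preserves all strict comparisons. ∎

## V. LOF-PRESERVING EMBEDDING

We can now prove the main result. The construction is summarised in Algorithm 1.

*Theorem 3:* There is an absolute constant $C$ with the following property. Let $D$ be a tie-free set of $n\ge k+2$ points with density range $\Phi$. Let $0<\epsilon\le1/100$ and $1\le\Lambda\le\infty$. Then $D$ has an $\epsilon$-faithful embedding, with tie-free image, into dimension
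$$t\le\min\{k,(k\Lambda)^{2/3}\}\cdot\big(\epsilon^{-1}\ln(n\Phi)\big)^C$$
such that, for every $p\in D$,
$$1-\epsilon\ \le\ \frac{\min\{LOF'(p),\Lambda\}}{\min\{LOF(p),\Lambda\}}\ \le\ 1+\epsilon .$$

---

**Algorithm 1** LOF-preserving embedding (for $k\ge W^9$)

1. For each point, pull in the few neighbours that individually matter to its score, and push away the non-neighbours that would.
2. Draw a random offset $\xi_q$ for each point.
3. Choose each $\sigma_p$ so that the effects of the remaining replacements balance.
4. Construct the family $f_\theta$ of Lemma 6.
5. Choose $\theta$ by Lemma 7.

---

*Proof:* It suffices to achieve accuracy $O(\epsilon)$ and then rescale $\epsilon$. For a fixed point $p$, give each $q$ the *weight* $w(q)=r(p)/r(q)$, extended additively to sets. Let $S=w(N(p))=k\cdot LOF(p)\ge k/2$. By Lemma 1, the score of $p$ is preserved to within a factor $1\pm O(\epsilon)$ if
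$$w(N'(p))=(1\pm O(\epsilon))\,S. \tag{10}$$

**Case 1: $k<W^9$.** Take $j=k$, so that every point is regular and the dimension is $W^{O(1)}$. Call $p$ and $q$ *peers* if $|\ln w(q)|\le2\epsilon$. Set $\sigma=\kappa=\xi=0$. For a borderline neighbour $q$ of $p$, let $\mu_{pq}=3$ if $q$ is a peer and $\mu_{pq}=6$ if not. All other $\mu_{pq}$ are zero.

If $q$ is borderline for $p$ and $\mu_{qp}\ne0$, then each point is borderline for the other. They are therefore peers, and $\mu_{qp}=3$. By (4), Lemma 7 applies with the interval $[1,4]$. Throughout this interval, a non-peer has $V_p\le-1$ if it is a neighbour and $V_p\ge1$ if it is not. So $N'(p)$ and $N(p)$ differ only in peers, and (10) follows.

**Case 2: $k\ge W^9$.** Take $j=\min\{k,\lceil(k\Lambda)^{2/3}\rceil\}$.

*Step 1: heavy points.* For regular $p$, define
$$H=\{q\in N(p):w(q)\ge S/W^8\},\qquad H^*=\{q\notin N(p):w(q)\ge S/W^3\},$$
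and let $Q$ consist of all remaining points other than $p$. Then $|H|\le W^8$, and all weights in $Q$ are at most $S/W^3$. Set
$$\kappa_p=W^5,\qquad h_p=r(p)W^3/S,\qquad\mu_{pq}=W^6\cdot1[q\in H].$$
For saturated $p$, set $\kappa_p=0$ and $\mu_{pq}=0$.

Since $S/W^8\ge W/2\ge4$ at every point, $\mu_{qp}\ne0$ implies $r(q)\ge4r(p)$. In that case $g_p(q)=+\infty$, so the term $\mu_{qp}$ never affects $V_p(q)$.

For regular $p$, put $\bar g(q)=g_p(q)+\kappa_p\chi(r(q)/h_p)$. By (4) and the bounds on $\chi$, we have

- $\bar g\le2$ on $Q\cap N(p)$, and $\bar g\ge0$ on $Q\setminus N(p)$;
- $\bar g\le1+2W^5$ on $H$, and $\bar g\ge W^5/2$ on $H^*$.

For $q\in Q$ we have $V_p(q)=\theta_p+U_{\sigma_p}(q)$, where
$$U_\sigma(q)=\bar g(q)-\sigma\ln w(q)+\xi_q .$$
Note that $|\ln w|\le W$.

*Step 2: random offsets.* We claim that $\xi$ can be chosen so that all $|\xi_q|\le W$ and, for all regular $p$, all $|\theta|\le W^4$ and all $|\sigma|\le W^2$,
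$$w\{q\in Q:|\theta+U_\sigma(q)|\le1/W\}\ \le\ \frac{20}W\,w\{q\in Q:\theta+U_\sigma(q)<-1/W\}+\frac{2S}{W^2}. \tag{11}$$

Draw the $\xi_q$ independently with density $e^{-|x|}/2$. Rounding $(\theta,\sigma)$ to a grid of spacing $W^{-3}$ changes $\theta+U_\sigma$ by at most $1/W$. It is therefore enough to prove (11) at $O(W^{12})$ grid points, with $2/W$ in place of $1/W$ in both sets. At such a point, let $Y_1$ and $Y_2$ be the weights of the sets on the left and on the right.

The density of $\xi_q$ never exceeds its distribution function, so the logarithm of the latter is 1-Lipschitz. Hence
$$\mathbb EY_1\le(e^{4/W}-1)\,\mathbb EY_2\le(5/W)\,\mathbb EY_2 .$$
Both $Y_1$ and $Y_2$ are sums of independent terms in $[0,S/W^3]$. By the Chernoff bound, each of
$$Y_1\le2\,\mathbb EY_1+S/W^2,\qquad Y_2\ge\tfrac12\mathbb EY_2-S/W^2$$
fails with probability at most $e^{-W}$. Together they imply the required inequality. Since also $\Pr(|\xi_q|>W)=e^{-W}$, the total failure probability is $O(nW^{12}e^{-W})<1$. Fix a choice of $\xi$ for which nothing fails.

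*Step 3: balancing.* Fix a regular $p$, and put $k'=k-|H|$ and $S'=w(Q\cap N(p))$. A *$\sigma$-selection* is a set of $k'$ points of $Q$ with the smallest values of $U_\sigma$, with ties resolved arbitrarily.

Suppose that a $W^2$-selection contains a non-neighbour $q'$ and omits a neighbour $q\in Q$. Then $U_{W^2}(q')\le U_{W^2}(q)$, which gives $W^2\ln(w(q)/w(q'))\le2+2W$ and hence $w(q')\ge e^{-\epsilon}w(q)$. So the selection has weight at least $e^{-\epsilon}S'$. Symmetrically, a $(-W^2)$-selection has weight at most $e^{\epsilon}S'$.

The finite values $U_\sigma(q)$ are affine in $\sigma$. As $\sigma$ increases from $-W^2$ to $W^2$, we can therefore pass through selections by exchanging tied points one pair at a time. Each exchange changes the weight by at most $S/W^3$. Consequently there is a value $\sigma_p\in[-W^2,W^2]$ and a $\sigma_p$-selection $A$ with
$$|w(A)-S'|=O(\epsilon S). \tag{12}$$

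For saturated $p$, set $\sigma_p=W^2$ and $\theta_p=W^2\ln\sqrt j-2W$.

*Step 4: regular points.* We have $|\xi_q-\sigma_p\ln w(q)|\le W^3+W$. With the bounds on $\bar g$, this shows that Lemma 7 applies with the interval $[-W^4,W^4]$. It also shows that $V_p<-1$ on $H$ and $V_p>1$ on $H^*$ throughout the interval. Take the map given by Lemma 7. By (9), $N'(p)=H\cup A'$ for a set $A'\subseteq Q$ of size $k'$.

The set $A'$ contains $\{q\in Q:V_p(q)<-1/W\}$ and is contained in $\{q\in Q:V_p(q)\le1/W\}$. These are sublevel sets of $U_{\sigma_p}$, of sizes at most and at least $k'$ respectively, so the selection $A$ lies between them as well. Thus $A$ and $A'$ differ only in points with $|V_p|\le1/W$. By (11),
$$|w(A')-w(A)|\le\frac{20}Ww(A)+\frac{2S}{W^2}=O(\epsilon S).$$
Together with (12), this proves (10).

*Step 5: saturated points.* If $p$ is saturated then $j<k$, and so $LOF(p)>j^{3/2}/k\ge\Lambda$. Its profile is
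$$P_p(\rho)=W^2\ln\big(\sqrt j\,\rho/r(p)\big)-2W .$$
Call $q$ *nearly dense* if $w(q)\ge e^{-\epsilon}\sqrt j$. The $j$ points of $T(p)\setminus\{p\}$ have $V_p\le1-W$. A non-neighbour that is not nearly dense has $V_p\ge\epsilon W^2-3W>1$.

If $N'(p)$ contains such a non-neighbour, then by Lemma 7 it contains all of $T(p)\setminus\{p\}$. Otherwise, its members that are not nearly dense are original neighbours, and there are at most $k-j$ of these. In either case, $N'(p)$ contains at least $j$ nearly dense points. By Lemma 1,
$$LOF'(p)\ge(1-O(\epsilon))\,j^{3/2}/k\ge(1-O(\epsilon))\Lambda ,$$
so the capped score of $p$ is preserved as well. ∎

## VI. CONCLUSION

We have shown that the worst-case dimension of a faithful embedding that preserves LOF up to a cap $\Lambda\ge2$ is $\min\{k,(k\Lambda)^{2/3}\}$. This holds for $\epsilon\le1/100$, up to factors polynomial in $1/\epsilon$ and $\log(n\Phi)$. Neighbour replacement is thus a real obstacle to dimension reduction, but under a fixed cap its effect can be neutralised with fewer dimensions, as a function of $k$, than it takes to prevent it. Linearity is a much larger obstacle. For fixed $k$, $M$ and $\epsilon$, the data sets of Theorem 2 need $\Omega(n)$ dimensions under faithful projection, but only $(\log n)^{O(1)}$ under a nonlinear map.

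Our construction uses the true neighbour sets and a fixed-point theorem, and we have not optimised its large exponent $C$. It remains open whether the dependence on $\log\Phi$ can be removed. It is also open whether $k^{2/3}$ remains the answer when distances far below the local scale $r$ must be preserved multiplicatively too.
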